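# Training a Convex Polytope Machine Can Take Exponential Time, for Any Number of Faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Convex Polytope Machine (CPM) fits a $K$-faced polytope by stochastic gradient descent, aided by an entropy-based assignment heuristic. We prove an exponential lower bound for this procedure. For every small $\gamma$, we construct a training set with six distinct points in $\mathbb R^4$ that two faces separate with normalized margin $\gamma$. With probability $0.99$, none of the first $\exp(\Omega(1/\gamma^2))$ iterates has lower training error than a constant classifier. This holds for every number of faces, entropy target and regularization factor $\lambda$, under the Pegasos step size and sampling with replacement. With the correct assignment fixed, $O(1/\gamma^2)$ iterations suffice. The bound extends to any fixed number of positive instances and to a general class of assignment heuristics, provided that either $\lambda$ scales inversely with the number of iterations, as in the published tuning protocol, or the positives form a $\Theta(\gamma^2)$ fraction of the data. Our results concern a single polytope, not the double-sided combination of two.

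## 1 Introduction

Linear SVMs are popular at scale partly because their training cost is predictable. On data with normalized margin $\gamma$ (the margin divided by the radius of the data), stochastic gradient descent (SGD) needs a number of iterations polynomial in $1/\gamma$ [2]. The Convex Polytope Machine of Kantchelian et al. [1] aims to bring this efficiency to non-linear problems. It trains $K$ linear faces together. Every face sees every negative instance, while each positive instance is assigned to one face.

The assignment makes the problem non-convex. Kantchelian et al. observe that plain SGD gives most positives to a few faces, attribute this to local optima, and add a heuristic that raises the entropy of the assignment. Their experiments then support treating $K$ and the number of iterations $T$ as a computational budget. We ask whether this can be turned into a guarantee, at least when $K$ far exceeds the number of faces needed.

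We show that it cannot, even with two positive instances. On our example the algorithm needs $\exp(\Omega(1/\gamma^2))$ iterations to beat the classifier that always answers negative, however its parameters are set.

The example has one large feature that all positives share. An update moves a face's score on all positives by nearly the same large amount. The ranking of the faces therefore mostly reflects their update counts, and depends on the instance only through near-ties. We prove that the heuristic cannot stop a face from receiving both kinds of positives at a constant rate. Each update of the wrong kind undoes many updates of the right kind. Shrinking the step size does not help, because rankings are invariant under scaling. For small $\lambda$, the point near which the iterates stall is not even a local minimum.

Section 2 reviews related work. Section 3 gives the construction and the theorems, and Section 4 analyzes the SGD dynamics. Section 5 isolates the cause of the failure. The appendix contains the remaining proofs.

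## 2 Related Work

Megiddo shows that separation by two hyperplanes is NP-complete [3]. Khot and Saket show that weakly learning two halfspaces by any constant number of halfspaces is hard [4]. Gottlieb et al. give conditional lower bounds, nearly exponential in $1/\gamma^2$, for finding a polytope with few faces [5]. They also note that the CPM has no running-time guarantee. All these lower bounds need growing dimension and a restricted number of output faces.

Diakonikolas et al. prove a quasi-polynomial lower bound for learning two halfspaces from correlational statistical queries, again in high dimension [6]. No general hardness result could give our bound. Klivans and Servedio learn two faces in quasi-polynomial time [7], and the algorithm of Patel and Vempala takes time polynomial in $1/\gamma$ in fixed dimension [8]. Manwani and Sastry propose a related perceptron method for polytopes [9]. We know of no earlier iteration lower bound specific to the CPM.

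Closest in spirit are lower bounds for other local methods. Vattani shows that $k$-means can take exponentially many iterations in the plane [10]. Du et al. show that gradient descent can take time exponential in the dimension to pass a chain of saddle points [11]. Ziyin et al. show that SGD with a constant step size can converge to a local maximum [12]. Our probabilistic tool is standard drift analysis, as in Hajek [13].

Our bound differs from this work in three ways: 1) it is unconditional, with the dimension and the training set size both fixed, 2) it allows unlimited overparameterization, and 3) it holds with a decaying step size and with the heuristic designed to prevent such failures.

## 3 A Hard Training Set

### 3.1 Problem Setup and Assignment Rules

Every instance has first coordinate $1$. A matrix $\mathbf W$ with rows $\mathbf W_1,\dots,\mathbf W_K$ labels $\mathbf x$ positive when $\max_k\mathbf W_k\mathbf x>0$. We call $\mathbf W_k\mathbf x$ the *score* of face $k$.

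Algorithm 1 of [1] starts from $\mathbf W=0$ and uses the step size $\eta_t=1/(\lambda t)$. Iteration $t$ draws a training instance $\mathbf x$, which we take to be uniform and independent of the past.

1. If $\mathbf x$ is negative, it subtracts $\eta_t\mathbf x$ from every face with score above $-1$.
2. If $\mathbf x$ is positive and all scores are below $1$, it calls an assignment rule and adds $\eta_t\mathbf x$ to the chosen face. We call this a *positive update*.
3. It multiplies $\mathbf W$ by $1-1/t$.

The *winner* of a call is a face of maximum score. A dictionary keeps, for each positive instance, the winner of its latest call. We say the instance is *recorded* at that face. Ties may be broken in any way that does not depend on future draws.

The rule ASSIGN of [1] has an entropy target $h\ge0$. Let $E$ be the entropy of the current distribution of records, and let $E(k)$ be the entropy that would result from recording $\mathbf x$ at $k$. If the winner $k$ has $E(k)\ge h$, it is chosen. Otherwise ASSIGN chooses the best-scoring face with $E(k)>E$. The listing in [1] does not cover the case where no such face exists, and we let it choose the winner then.

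**Definition.** A face is *idle* for $\mathbf x$ if no instance other than $\mathbf x$ is recorded at it. An assignment rule is *balancing* if it never chooses a face that scores lower on $\mathbf x$ than an idle face.

A balancing rule may thus pass over a better face only if that face carries some load. It is otherwise arbitrary. It may use randomness, the whole history and knowledge of the true polytope.

ASSIGN is balancing for every $h$. By concavity, $E(k)$ decreases with the number of other instances recorded at $k$. So if any face has $E(k)>E$, every idle face does.

### 3.2 The Construction

Fix $n\ge2$ and put $m=2n+5$. Let $R$ be a large integer. The small constants $\omega,\rho,\delta$ are chosen in Appendix A and do not depend on $R$. Take distinct $\delta_1,\dots,\delta_n\in[\delta/2,\delta]$, and let $\rho_+$ be either $\rho$ or $\rho/R^2$.

| Instance | Coordinates | Label | Fraction of the data |
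|---|---|---|---|
| group $\mathcal P$ ($i\le n$ odd) | $(1,R,\delta_i,-1)$ | $+$ | $\rho_+/n$ each |
| group $\mathcal Q$ ($i\le n$ even) | $(1,R,-1,\delta_i)$ | $+$ | $\rho_+/n$ each |
| $\mathbf v_1$ | $(1,0,-4,0)$ | $-$ | $\rho$ |
| $\mathbf v_2$ | $(1,0,0,-4)$ | $-$ | $\rho$ |
| $\mathbf o$ | $(1,0,0,0)$ | $-$ | $\omega$ |
| $\mathbf r$ | $(1,mR,0,0)$ | $-$ | the rest (over $3/4$) |

Each positive instance occurs once and the negatives are repeated, so the training set has size $n/\rho_+$. The faces

$$\mathbf W_1^*=(-1,0,4/\delta,0),\qquad \mathbf W_2^*=(-1,0,0,4/\delta)$$

score at most $-1$ on every negative. They score at least $1$ on $\mathcal P$ and $\mathcal Q$ respectively. The data have radius $O(R)$, so this separator has normalized margin $\gamma=\Theta(1/R)$.

### 3.3 Lower Bounds

Call an iterate *useless* if it labels every positive instance negative, or labels $\mathbf r$ positive. Its training error is then at least $\rho_+$, the error of always answering negative.

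**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are constants $\omega,\rho,\delta,c>0$ such that the following holds for $n=2$, $\rho_+=\rho$ and all sufficiently large $R$. For every $K\ge1$, $h\ge0$, $\lambda>0$ and $T\le e^{cR^2}$, with probability at least $1-\varepsilon$, all of the first $T$ iterates of SGD with ASSIGN are useless.*

**Theorem 2.** *For every $n\ge2$ and $\varepsilon\in(0,1)$ there are constants $\omega,\rho,\delta,c>0$ such that the following holds for all sufficiently large $R$. Let $K\ge1$, $\lambda>0$ and $T\le e^{cR^2}$, and assume either*

*(a) $\rho_+=\rho$ and $\lambda T\le R^2$, or*

*(b) $\rho_+=\rho/R^2$.*

*Then for every balancing rule, with probability at least $1-\varepsilon$, all of the first $T$ iterates are useless.*

**Discussion.** The experiments in [1] use $\lambda T\le10^4$, which case (a) covers. Since $n$ is arbitrary, Theorem 2 applies to training sets with many more positives than a given $K$, where high entropy is attainable. The theorems concern all iterates, so early stopping does not help. Taking $\varepsilon$ small also covers any fixed number of restarts or grid points. The constants our proof gives, including $\rho$ and $c$, are very small.

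## 4 Dynamics of SGD

In this section we reduce the dynamics to one integer per face and derive both theorems from four lemmas.

Let $\mathbf V=\lambda t\,\mathbf W$ after iteration $t$. An update at iteration $t$ adds $\pm(1-1/t)\mathbf x$ to a row of $\mathbf V$, and $\mathbf V$ changes in no other way. Write

$$\mathbf U_k=\mathbf V_k+(\lambda t,0,0,0)=(u_k,\;Rg_k,\;\alpha_k,\;\beta_k).$$

Then $\mathbf U_k\mathbf x=\lambda t(\mathbf W_k\mathbf x+1)$. At the next iteration, a negative $\mathbf x$ updates face $k$ exactly when $\mathbf U_k\mathbf x>0$. A positive $\mathbf x$ causes an update exactly when $\max_k\mathbf U_k\mathbf x<2\lambda t$.

Put $\lambda_0=\omega/8$ and assume for now that $\lambda\le\lambda_0$. Let $\mathcal S$ be the event that the first $t_0$ draws are all $\mathbf r$, where $t_0$ is a constant fixed in Appendix A. On $\mathcal S$, iteration 1 leaves $\mathbf V=0$, and iteration 2 sets every row to $-\mathbf r/2$. For large $R$, no further update occurs through time $t_0$.

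Give each face an integer *height* $H_k$, equal to $(m-1)/2$ at time $t_0$. A positive update of the face adds $1$ to its height, and an update by $\mathbf r$ subtracts $m$. A face is *high* if $H_k\ge m$. With $N=R^2/80$, we call the state *regular* if every face satisfies

$$0\le H_k\le2N,\qquad \big|g_k-(H_k-m+\tfrac12)\big|\le\tfrac18,\qquad |u_k|\le4N,\qquad|\alpha_k|,|\beta_k|\le3N.$$

On $\mathcal S$, the state at time $t_0$ is regular.

**Lemma 1.** *In a regular state, every face $k$ and positive $\mathbf x$ satisfy*

$$\big|\mathbf U_k\mathbf x/R^2-(H_k-m+\tfrac12)\big|\le\tfrac14. \tag{1}$$

*Moreover:*

1. *A draw of $\mathbf r$ updates exactly the high faces. If no face is high, every positive draw causes an update.*
2. *The winner has maximum height. The face chosen by a balancing rule is at least as high as every idle face, and at most $n-1$ faces are strictly higher than it.*
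3. *The iterate is useless.*

*Proof.* The terms of $\mathbf U_k\mathbf x$ other than $R^2g_k$ total at most $10N=R^2/8$ in absolute value, which gives (1). Item 1 follows from (1) and $\mathbf U_k\mathbf r=u_k+mR^2g_k$.

By (1), a strictly higher face has a strictly larger score on every positive. At most $n-1$ faces are not idle, which gives item 2.

Finally, suppose $\mathbf W_k\mathbf x>0$ for a positive $\mathbf x$. Then face $k$ is high, so $g_k\ge3/8$. Hence $\mathbf V_k\mathbf r-\mathbf V_k\mathbf x\ge(m-1)R^2g_k-6N>0$, and $\mathbf r$ is labeled positive. ∎

Let $\tau$ be the first time after $t_0$ at which the state is not regular, or $T$ if that is earlier. The main step is to show that no face can specialize to one group before $\tau$.

**Lemma 2 (Mixing).** *Assume the setting of either theorem, $\lambda\le\lambda_0$, and $\mathcal S$. There are $L$ and $\theta>0$, depending only on $n$ and $\rho$, with the following property. Fix a face and any history up to a time $s\in[t_0,\tau]$. The conditional probability that the face receives at least $L$ positive updates in $(s,\tau]$, the first $L$ of them all from $\mathcal P$, is at most $1-\theta$. The same holds for $\mathcal Q$.*

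An update from $\mathcal P$ raises $\alpha_k$ by at most $\delta$, while one from $\mathcal Q$ lowers it by at least $1/2$. For small $\delta$, mixing therefore pushes $\alpha_k$ down until $\mathbf v_1$ pushes it back. Leaving the regular region requires a deviation of order $R^2$ against a drift.

**Lemma 3 (Confinement).** *In the setting of either theorem with $\lambda\le\lambda_0$, with probability at least $1-\varepsilon$, the event $\mathcal S$ holds and all states from time $t_0$ to $T$ are regular.*

**Lemma 4 (Strong regularization).** *If $\lambda>\lambda_0$, then for any assignment rule, with probability at least $1-\varepsilon$ all iterates are useless.*

On $\mathcal S$, the iterates before $t_0$ label every positive instance negative. Theorems 1 and 2 thus follow from Lemmas 1, 3 and 4.

## 5 Source of the Failure

### 5.1 The Correct Assignment Is Fast

**Proposition 1.** *Let $K=2$ and $\lambda T\le1$, and always assign $\mathcal P$ to face 1 and $\mathcal Q$ to face 2. The expected number of iterates with nonzero training error is $O(R^2/\rho_+)$, uniformly in $T$.*

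*Proof.* We use Novikoff's argument [14]. An update of face $k$ on $(\mathbf x,y)$ at a time $t\ge2$ has $y\mathbf V_k\mathbf x<1$. It raises $\|\mathbf V_k\|^2$ by $O(R^2)$ and raises $\langle\mathbf V_k,\mathbf W_k^*\rangle$ by at least $1/2$. By Cauchy–Schwarz there are $O(R^2)$ such updates. Every iterate with an error, except the last iterate, is followed by an update with probability at least $\rho_+/n$. ∎

Poor conditioning alone thus costs only polynomial time. The exponential cost comes from the assignment.

### 5.2 The Trap Is Not a Local Minimum

Let $K\ge2$, and let $\overline{\mathbf W}$ have every row equal to $(-1,0,0,0)$. In a regular state, each row of $\mathbf W$ is within $O(R^3/(\lambda t))$ of this vector. For fixed $\lambda\le\lambda_0$, Lemma 3 therefore brings the iterates exponentially close to $\overline{\mathbf W}$.

Now consider the training objective

$$\sum_{i:y^i=-1}\sum_k[1+\mathbf W_k\mathbf x^i]_++\sum_{i:y^i=+1}[1-\max_k\mathbf W_k\mathbf x^i]_++\lambda\|\mathbf W\|^2 .$$

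Starting at $\overline{\mathbf W}$, add a small $s>0$ to the third entry of row 1 and to the fourth entry of row 2. The negative losses stay zero. Each positive loss falls by at least $s\delta/2$, and the regularizer grows by $2\lambda s^2$. So the objective has a direction of first-order descent at $\overline{\mathbf W}$.

## 6 Conclusion

SGD training of a single CPM can take $\exp(\Omega(1/\gamma^2))$ iterations on data that two faces separate. More faces, a higher entropy target and different regularization do not prevent this. Under the conditions of Theorem 2, neither does any other balancing rule. A polynomial guarantee would need assumptions on the data or a different algorithm. We have not analyzed the double-sided CPM, sampling without replacement, or rescaling of the features before training.

## Appendix

### A Drift Bounds and Choice of Constants

For a sequence $\xi$, let $Z_t(\xi)=\max_{0\le s\le t}\sum_{s<j\le t}\xi_j$. We use two facts.

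**Tail bound.** If $|\xi_j|\le2$ and $\mathbb E[\xi_j\mid\text{past}]\le-\nu<0$, then for $x>0$,

$$\Pr[Z_t(\xi)\ge x]\le Ae^{-ax}, \tag{2}$$

where $A,a>0$ depend only on $\nu$. Indeed, by Azuma's inequality a window of length $l$ reaches $x$ with probability at most $\exp(-\nu x/16-\nu^2l/32)$. Summing over $l$ gives (2).

**Reflection.** Suppose a sequence $y$ starts at or below $y^*$ and never rises by more than $J$ in one step. Suppose also that $y_j-y_{j-1}\le\xi_j$ whenever $y_{j-1}>y^*$. Considering the last time that $y\le y^*$ gives

$$y_t\le y^*+J+Z_t(\xi). \tag{3}$$

Let $\mathbb 1_+$ indicate that the current draw is positive, and $\mathbb 1_{\mathbf x}$ that it equals $\mathbf x$. Define

$$\xi^1=\mathbb 1_+-\mathbb 1_{\mathbf r},\qquad \xi^2=\mathbb 1_++\lambda_0-\tfrac12\mathbb 1_{\mathbf o},\qquad \xi^3=\mathbb 1_+-2\cdot\mathbb 1_{\mathbf v_1},\qquad \xi^4=\mathbb 1_+-2\cdot\mathbb 1_{\mathbf v_2}.$$

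We will have $\rho_+\le\rho\le\omega/8$ and $\omega\le1/8$. The four means are then at most $-1/2$, $-\omega/4$, $-\rho$ and $-\rho$.

Choose the constants in the following order.

1. Using (2), choose $t_0\ge24^2$ such that, with probability at least $1-\varepsilon/4$,
$$m+1+Z_t(\xi^1)\le\sqrt t\quad\text{for all }t\ge t_0. \tag{4}$$
2. Choose $\omega\le\varepsilon/(8t_0)$ with $1/\omega$ an integer. Then $\Pr[\mathcal S]\ge1-2\omega t_0\ge1-\varepsilon/4$.
3. Using (2), choose $t_1$ such that, with probability at least $1-\varepsilon/4$,
$$3+Z_t(\xi^2)\le\lambda_0t/2\quad\text{for all }t\ge t_1. \tag{5}$$
4. Put $\kappa=\min\{1/(2t_1),\lambda_0/16\}$. Choose $\rho\le\varepsilon\kappa/12$ with $1/\rho$ a multiple of $1/\omega$.
5. Take $L,\theta$ from Lemma 2, whose proof works for every $\delta\le1$, and put $\delta=\theta/(4L)$.

### B Proof of Lemma 2

The argument uses only heights and records, so it is symmetric in the two groups. Fix the face $k$ and an instance $\mathbf q\in\mathcal Q$.

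We give a script that alternates between waiting and *prescribing* draws. It ends when $k$ receives an update from $\mathcal Q$ or when time $\tau$ arrives. If all prescriptions come true, the script makes at most $L$ of them, and $k$ receives fewer than $L$ positive updates before the end. Here $L$ depends only on $n$. Each prescription comes true with conditional probability at least $\rho/n$, so the lemma holds with $\theta=(\rho/n)^L$.

#### B.1 The setting of Theorem 2(a)

Since $\lambda T\le R^2$, inequality (1) shows that a positive update requires all heights to be at most $m+1$. So heights never exceed $m+2\le3m$, and three draws of $\mathbf r$ leave no face high.

**Step 1: bring $k$ to height 1.** Wait for a positive update of $k$, then prescribe $\mathbf r$ until $k$ is not high. Wait until $H_k=m$, which takes at most $m$ positive updates of $k$. Prescribe $\mathbf r$, so that $H_k=0$, and wait for one more positive update of $k$.

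Now $H_k=1$. By Lemma 1(2), a face of height zero is chosen only when at most $n-1$ faces have positive height. So at most $n$ faces have positive height, now and for the rest of the script.

**Step 2: make $k$ idle for $\mathbf q$.** While some instance $\mathbf x\ne\mathbf q$ is recorded at $k$, perform the following round.

- Prescribe $\mathbf r$ until no face is high.
- Prescribe $\mathbf q$ until some face is strictly higher than $k$.
- Prescribe $\mathbf x$.

There are at most $n-1$ rounds, because the last draw of a round causes a call whose winner is not $k$, which moves the record of $\mathbf x$ off $k$. Unless the script ends, a round raises $H_k$ by at most one. Thus $1\le H_k\le n$ throughout.

To bound the number of draws of $\mathbf q$ in a round, note that they occur only while $k$ has maximum height. No face becomes high during them, since $n+1<m$, so each causes an update. By Lemma 1(2), each raises the sum of the $\min(n,K)$ largest heights. That sum is at most $n^2$ while $k$ has maximum height, so there are at most $n^2+1$ such draws.

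**Step 3: exhaust the other faces.** Repeatedly prescribe $\mathbf r$ until no face is high, followed by $\mathbf q$. Face $k$ stays idle for $\mathbf q$, so each chosen face has height at least $H_k\ge1$. At most $n-1$ other faces have positive height. Each takes fewer than $m$ updates before reaching height $m$. It then drops to zero and is not chosen again. Hence $k$ is chosen within $nm$ draws of $\mathbf q$.

#### B.2 The setting of Theorem 2(b)

Use the same script with two substitutions.

- Replace each prescribed run of $\mathbf r$ by the event that $\lceil N\rceil$ copies of $\mathbf r$ are drawn before the next positive. This has probability at least $1-2\lceil N\rceil\rho/R^2\ge1/2$. It leaves no face high, because regular heights are at most $2N$.
- Replace each prescribed positive by the event that it is the next positive drawn. This has probability $1/n$.

Negative draws never change records, and they change no height once no face is high. The argument is therefore unaffected.

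#### B.3 The setting of Theorem 1

Write $\mathcal P=\{\mathbf p\}$. Heights may now be large. The script of B.1 used a bound on them in only two places: $H_k\le3m$ after the first wait in Step 1, and all heights at most $3m$ at the start of Step 2. We handle the two exceptions with the following observations.

**(O1)** If $h>0$, $K\ge2$, and both positives are recorded at a face $j$, then ASSIGN chooses a best-scoring face other than $j$. Indeed, $E=E(j)=0$, and $E(i)>0$ for all $i\ne j$.

**(O2)** Suppose a positive update has just occurred and the maximum height is $M>3m$. After one draw of $\mathbf r$, each of the next eight draws causes an update if all eight are positive.

To prove (O2), note that the maximum height before the update was at least $M-1$. The threshold $2\lambda t$ only grows. So by (1), every later positive causes an update when the maximum height is at most $M-2$. The draw of $\mathbf r$ lowers the maximum to $M-m$, and $m=9$.

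**Exception 1: at the start of Step 2, some face $j$ has height above $3m$.** Face $k$ was just chosen although it was lower than $j$, so $h>0$ and $K\ge2$. Only $j$ and $k$ have positive height, and by Lemma 1(2) no other face can be chosen while this lasts.

Prescribe $\mathbf r,\mathbf p,\mathbf q,\mathbf q$. By (O2), all three positives cause calls. The first two calls record both instances at $j$. By (O1), the third chooses $k$.

**Exception 2: after the first wait in Step 1, $H_k>3m$.** Since $k$ was just updated, at most one other face has height at least $H_k$. Prescribe $\mathbf r$. Faces that were strictly lower than $k$ remain so, and (O2) applies.

If $h=0$ or $K=1$, then $k$ was the winner and is now strictly highest. Prescribing $\mathbf q$ ends the script. Otherwise, let $\Delta=H_k-\max_{j\ne k}H_j$.

*Case $\Delta\le2$.* Prescribe $\mathbf q$ four times, and suppose $k$ is never chosen. By Lemma 1(2), each draw raises a highest face among those other than $k$, and at most one of those has height at least $H_k$ at any time. So now one face $j$ has $H_j\ge H_k+2$, and all the rest are strictly lower than $k$.

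Prescribe $\mathbf p,\mathbf q,\mathbf q$. Only $j$ or $k$ can be chosen. Face $j$ wins the first two calls, so by (O1) the third chooses $k$.

*Case $\Delta\ge3$.* Prescribe $\mathbf p,\mathbf q$, which records both at $k$. Wait for the next positive update of $k$. By (O1), an earlier call during this wait had a winner other than $k$, and at that call $\Delta\le0$.

If the update leaves $H_k\le3m$, continue with Step 1. Otherwise $k$ was high throughout the wait, so every draw of $\mathbf r$ lowered it by $m$, and $\Delta$ never increased before the update. Thus $\Delta\le1$ now. Restart Exception 2, which this time falls into the first case. ∎

### C Proof of Lemma 3

Give each positive update of a face the value $\delta$ if it comes from $\mathcal P$ and $-1/2$ if it comes from $\mathcal Q$. We first bound the total value of any run of consecutive positive updates of one face up to time $\tau$.

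After the face's first positive update, split its positive updates into blocks of $L$. Let $X_j=\delta L$ if block $j$ is completed by time $\tau$ and comes entirely from $\mathcal P$. Otherwise let $X_j=\delta L-1/2$. By Lemma 2, the mean of $X_j$, given the history at the start of the block, is at most $\delta L-\theta/2=-\theta/4$.

A completed block has value at most $X_j$. A run consists of completed blocks and at most $2L$ other updates, which have total value at most $1$. At most $T$ faces receive positive updates, and we index them in order of their first one. Apply (2) and a union bound over faces and final blocks. With probability at least $1-T^2Ae^{-a(N-1)}$,

$$\text{every run of every face has total value at most }N. \tag{6}$$

The same holds with the groups exchanged. Also by (2), with probability at least $1-4TAe^{-aN}$,

$$Z_t(\xi^i)\le N\quad\text{for all }t\le T,\ i\le4. \tag{7}$$

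Here $A$ and $a$ depend only on $n$ and $\varepsilon$. Take $c=a/200$. For $T\le e^{cR^2}$ and large $R$, the events $\mathcal S$, (4), (7) and both versions of (6) hold together with probability at least $1-\varepsilon$.

Assume these events, and suppose the states at times $t_0,\dots,t-1$ are regular. We check each condition at time $t$ for one face, using subscripts for time.

**Height.** By Lemma 1(1), $H_t\ge0$. Applying (3) with $y^*=m$ and $\xi^1$ gives

$$H_t\le m+1+Z_t(\xi^1)\le\min\{\sqrt t,\,2N\}.$$

**The coordinate $g$.** Let $G_s=H_s-H_{t_0}$, so that $|G_s|\le\sqrt s$. The update at iteration $s$ has weight $1-1/s$. Summation by parts gives

$$\big|g_t-(H_t-m+\tfrac12)\big|=\Big|\sum_{s=t_0+1}^t\frac{G_s-G_{s-1}}s\Big|=\Big|\frac{G_t}t+\sum_{s=t_0+1}^{t-1}\frac{G_s}{s(s+1)}\Big|\le\frac3{\sqrt{t_0}}\le\frac18 .$$

**The coordinates $\alpha$ and $\beta$.** The instance $\mathbf v_1$ updates the face exactly when $u-4\alpha>0$. It then raises $\alpha$ by between $2$ and $4$.

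In a regular state with $\alpha<-N$, every draw of $\mathbf v_1$ updates the face. Applying (3) to $-\alpha$ with $\xi^3$ gives $\alpha_t\ge-2N-1$.

In a regular state with $\alpha>N$, no draw of $\mathbf v_1$ updates the face. Then only positive updates change $\alpha$, each by at most its value. By (3) and (6), $\alpha_t\le2N+4$.

The argument for $\beta$ is symmetric.

**The coordinate $u$.** When $u>0$, every draw of $\mathbf o$ updates the face. Since $u_{t_0}\le1$, inequality (3) gives $u_t\le3+Z_t(\xi^2)\le4N$.

For the lower bound, consider

$$\Gamma=u-\frac gm+\frac{\alpha+\beta}4 .$$

Updates by $\mathbf r$, $\mathbf v_1$ and $\mathbf v_2$ leave $\Gamma$ unchanged. Positive updates and the growth of $\lambda t$ increase it. So only updates by $\mathbf o$ can lower $\Gamma$.

Let $s\le t$ be the time of the last update by $\mathbf o$, or $t_0$ if there is none. Then $u_s\ge-1$ and $\Gamma_t\ge\Gamma_s$. The bounds already proved give

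$$u_t\ge-1-\frac{2N+1}m-3N\ge-4N .$$

The state at time $t$ is therefore regular, which completes the induction. ∎

### D Proof of Lemma 4

Let $Y_t$ count the draws of positives, $\mathbf v_1$ and $\mathbf v_2$ up to time $t$. By the maximal inequality for averages of i.i.d. nonnegative variables,

$$\Pr[\exists t:Y_t>\kappa t]\le3\rho/\kappa\le\varepsilon/4 .$$

Assume that $Y_t\le\kappa t$ for all $t$ and that (5) holds. Fix a face and write $\mathbf V_k=(b,Rg,\alpha,\beta)$. We claim that at all times

$$|\alpha|+|\beta|\le-b/2. \tag{8}$$

For $t\le t_1$ we have $Y_t=0$, so $\alpha=\beta=0$ and $b\le0$.

For later $t$, note that $u\ge b+\lambda_0t$. So $\mathbf o$ updates the face whenever $b+\lambda_0t>0$. By (3), $b+\lambda_0t\le3+Z_t(\xi^2)$, and (5) gives $b\le-\lambda_0t/2$. Also $|\alpha|+|\beta|\le4Y_t\le\lambda_0t/4$. This proves (8).

Suppose the face has positive score on a positive instance. By (8), $R^2g>-b/2\ge0$. Then $\mathbf V_k\mathbf r=b+mR^2g>0$, so $\mathbf r$ is labeled positive. Every iterate is therefore useless. ∎
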